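# State Estimation and Universal Computation by Convergent Q-Learning in Partially Observable Markovian Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Q-learning on raw observations is regarded as a way to learn in a partially observable Markovian decision process (POMDP) without estimating the hidden state. Once its table has converged, the learner is expected to behave as a memoryless policy. We show that this is false for on-line $\epsilon$-greedy Q-learning with constant rational $\epsilon$ and step sizes $t^{-\omega}$, $1/2<\omega<1$. For each choice of these parameters and of the discount factor, we construct finite POMDPs that have bounded random payoffs and are ergodic under every stationary policy. In them the table converges to a constant with probability one, from every initial table. In the first construction, the vanishing differences between entries track the hidden state. The learner earns almost as much as a fully informed agent, while every memoryless policy earns almost nothing. In the second, these differences form a self-correcting universal computer. The greedy policy is then either nearly optimal or nearly worst at a set of times of density one, and it is undecidable which.

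## 1 INTRODUCTION

Singh, Jaakkola and Jordan (1994) divided methods for POMDPs into those that estimate the hidden state and those that do not, and they placed Q-learning in the second group. They identified its limit when the learning policy is held fixed, and proposed the best stochastic memoryless policy as the target for learners without state estimation. They left open what Q-learning does when it acts on its own table. They also pointed to the lack of a characterization of the non-Markovian problems on which conventional algorithms perform well.

There is a natural guess about the first question. Step sizes vanish, so the table changes ever more slowly, and the learner should come to resemble a slowly varying memoryless policy. Its limit should then be an equilibrium of the averaged update, and its payoff should not exceed that of the best memoryless policy.

The guess overlooks ties. When two entries differ by about one step size, a single payoff can reverse their order, however small the step size has become. A convergent table can therefore hold a fast, writable memory. We prove two results about this memory, for $\epsilon$-greedy exploration and polynomial step sizes.

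1. **A convergent table can estimate the state** (Theorem 1). In a suitable POMDP the learner earns 1 per step, no memoryless policy earns more than $\delta$, and no policy at all earns more than $1+\delta$. The limiting table is not an equilibrium of the averaged update under any memoryless policy, or under any mixture of such updates.

2. **A convergent table can compute** (Theorem 2). Whether the greedy policy is nearly optimal or nearly worst, at almost all times, can encode membership in any limit-computable set. So no algorithm recognizes the POMDPs on which the learner succeeds, even among those on which it is guaranteed to converge.

Both results hold with probability one from every initial table, and this is the main difficulty. No computation can be loaded into the initial condition, and exploration corrupts a constant fraction of the actions forever. The computer has to assemble itself, measure its own noise level, and restart before its errors grow large.

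## 2 PREVIOUS APPROACHES

The fixed-policy theorem of Singh *et al.* (1994) has been extended to general ergodic environments by Kara and Yüksel (2023). Majeed and Hutter (2018) proved convergence when the optimal action values depend only on the observation. Perkins and Pendrith (2002) showed that fixed points exist when action selection is continuous in the table. For logit selection and harmonic step sizes, Satpathy (2026) showed that the learner may cycle but cannot earn more than the best stationary policy available to it.

For $\epsilon$-greedy selection, Gopalan and Thoppe (2022) described the limiting behavior by a differential inclusion. Their learner draws states from stationary distributions, as an idealization of experience replay. Theorem 1 shows that the description fails for a learner that follows a single trajectory.

The closest precedent for Theorem 1 is the observation of Sutton *et al.* (2007) that a learner with non-vanishing step sizes can beat every converged solution by tracking. Here the step sizes vanish and the table converges. Steering a Q-table through its payoffs is familiar from machine teaching (Zhang *et al.*, 2021). Our environments are finite and never see the table.

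Universal computation is known in piecewise-constant flows (Asarin *et al.*, 1995), saturated linear networks (Siegelmann and Sontag, 1995), constrained random walks (Gamarnik, 2002) and replicator dynamics (Andrade *et al.*, 2023; Hirota, 2026). We borrow from this literature the encoding of a machine by piecewise-affine maps. Our clock is the best-response cycle of matching pennies. Limit-computable sets also arise in probability-one computation by chemical reaction networks (Cummings *et al.*, 2016), where the initial configuration is prepared.

## 3 PROBLEM FORMULATION

We consider finite POMDPs with actions $\pm1$, in which the observation is a function of the state. Given the state and action, the payoff is either constant or uniform on an interval. All data are rational. The average payoff $\Lambda^\pi$ of a policy is the upper limit of its expected payoff per step. We keep the standing assumption of Singh *et al.* (1994).

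**Assumption 1:** The underlying chain is irreducible and aperiodic under every stationary policy.

Fix $\gamma\in[0,1)$, a rational $\epsilon\in(0,1)$, and $\omega\in(1/2,1)$. On observation $X_t$, the *learner* takes the greedy action with probability $1-\epsilon/2$ and the other action otherwise. Ties go to $+1$. It then updates

$$Q(X_t,a_t)\leftarrow Q(X_t,a_t)+t^{-\omega}\Big[R_t+\gamma\max_aQ(X_{t+1},a)-Q(X_t,a_t)\Big].$$

Put $\lambda=1-\epsilon$, so that the mean action is $\lambda$ times the greedy action. For $c>0$, replacing each payoff $R$ by $cR+c'$ and the table by $cQ+c'/(1-\gamma)$ does not change the learner's behavior. We may therefore normalize payoffs at the end of a construction.

### 3.1 REGISTER POMDPS

The observations are *registers* $X^0,\dots,X^d$ and *buffers* $H^1,\dots,H^M$. A *visit* to register $j$ shows $X^j,H^1,\dots,H^M$ in order. A *round* consists of:

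- $K$ reading visits to each register;
- then one writing visit to each register;
- then, with probability $1/2$, one more showing of $H^M$.

On a reading visit, the action taken at $X^j$ is recorded in the hidden state, with its sign reversed with probability $\vartheta\in(0,1/4]$. Records are erased after each round. The state also holds a *hidden word* $h$, which is redrawn uniformly from a finite set every $L$ rounds.

A state thus consists of the position in the round, the round number modulo $L$, the records and $h$. Every record takes both values with positive probability under every policy, and cycles of two consecutive lengths exist. So Assumption 1 holds.

Put $\lambda'=(1-2\vartheta)\lambda$. For a function $f$ of $s\in\{\pm1\}^d$, let $\hat f$ be its multilinear expansion with each $s^j$ replaced by the first record of register $j$ divided by $\lambda'$. If the records are independent with means $\lambda's^j$, then $\mathbb E\hat f=f(s)$.

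The payoffs are specified by a *program* $F^j(s,h)$, $1\le j\le d$, and a *prize* $g$, which is a function of the records and $h$. All payoffs are zero except at $X^j$ on a writing visit. There, action $a$ pays $(K+1)/2$ times

$$g+U\quad(j=0),\qquad\quad \hat f^j+U\quad(j\ge1),\qquad\text{where } f^j=F^j(s,h)\,\frac{a-\lambda s^j}{1-\lambda^2}.$$

Here $U$ is independent noise, uniform on $[-B,B]$. Let $G(s,h)$ be the mean prize when the records are independent with means $\lambda's^j$. Set $G^0=G$ and $F^0=\lambda s^0G$, and set $G^j=0$ for $j\ge1$.

### 3.2 THE EFFECT OF ONE ROUND

Let round $n$ begin at time $t_n$, with history $\mathcal F_n$ (including $h_n$). At that time define

$$z^j_n=Q(X^j,+1)-Q(X^j,-1),\qquad m^j_n=\tfrac12\big(Q(X^j,+1)+Q(X^j,-1)\big),$$

$$q_n=\|Q\|_\infty,\qquad w_n=\max_a|Q(H^1,a)|,\qquad \beta_n=\tfrac{K+1}{2}\,t_n^{-\omega}\asymp n^{-\omega}.$$

Let $s^j_n$ be the greedy action at $X^j$, that is, the sign of $z^j_n$. Let $I_n$ indicate that $|z^j_n|\le4\beta_nq_n$ for some $j$.

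The order in which parameters are chosen matters, so we fix a convention. Constants $C$ do not depend on $B$, $M$, $L$ or the initial table. Constants in $O(\cdot)$ may depend on $B$ and $M$, but not on $L$ or the initial table. "Late" means beyond some random round. That round, and all $o(\cdot)$ terms, may depend on everything. Statements about sample paths hold with probability one.

**Fact 1:** There is a constant $\bar q=C$ with $\limsup q_n<\bar q$. In late rounds every register obeys

$$z_{n+1}=z_n+\beta_n\big(F-z_n-2\lambda s_nm_n+\xi_n+e_n\big),\tag{1}$$

$$m_{n+1}=m_n+\beta_n\big(G/2-m_n-\lambda|z_n|/2+\xi'_n+e'_n\big),\tag{2}$$

where the superscript $j$ is omitted and $F,G$ are evaluated at $(s_n,h_n)$. The terms $\xi,\xi'$ are martingale differences of size $O(1)$, and

$$|e_n|,|e'_n|\le E_n:=C(I_n+w_n)+O(\beta_n),\qquad \Pr(I_{n+1}=1\mid\mathcal F_n)\le Cq_n/B+O(\beta_n).$$

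**Proof:** The table is bounded, and each entry is updated in each round with conditional probability at least $\epsilon/2$. Each entry is a running weighted average of its targets. The contribution of $U$ to this average tends to zero, because $\sum t^{-2\omega}<\infty$. Hence $\limsup q_n\le C+\gamma\limsup q_n$, which gives $\bar q$.

A visit with step size $\alpha$, action $a$, payoff $R$ and continuation term $w$ has the effect

$$\Delta z=\alpha\big(aR-z/2+a(w-m)\big),\qquad \Delta m=\tfrac\alpha2\big(R+w-m-az/2\big).$$

The reading visits pay nothing, so together they move $z^j$ by at most $4\beta_nq_n$. If $I_n=0$, each register therefore keeps its sign until it is written. The actions at the registers are then independent with means $\lambda s^j_n$. On the writing visit this gives $\mathbb E[aR]=\frac{K+1}2F^j$ and $\mathbb E R=\frac{K+1}2G^j$. Summing over the $K+1$ visits gives the conditional means in (1) and (2).

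If $I_n=1$, these means are wrong by at most $C$, since $U$ has mean zero. We take $\xi,\xi'$ to be the centered increments divided by $\beta_n$, and set them to zero when $q_n>\bar q$.

Finally, given everything before its own noise $U$, the value $z^j_{n+1}$ is uniform on an interval of length at least $B\beta_n$. Since $q_{n+1}\le q_n+O(\beta_n)$, the bound on $I_{n+1}$ follows. □

## 4 WHEN DOES THE TABLE CONVERGE?

By Azuma's inequality and the Borel–Cantelli lemma, any bounded martingale difference sequence satisfies

$$\Big|\sum_{l=n}^{n+\ell-1}\xi_l\Big|\le\sqrt\ell\,\log n\qquad\text{for all late } n\text{ and all }\ell\le n.\tag{3}$$

Put $p=0.45\,\omega$. A *gauge* is a possibly random sequence $r_n\ge n^{-p}$ with $n^pr_n$ nondecreasing. An interval of rounds $[n',n)$ is *short* if its $\beta_l$ sum to at most 1. Define

$$[f]=\limsup_n\frac{|f_n|}{r_n},\qquad \langle f\rangle=\limsup_n\frac1{r_n}\ \max_{[n',n)\text{ short}}\ \sum_{l=n'}^{n-1}\beta_lf_l ,$$

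where the empty interval is allowed. Note that $r_l\le(1+o(1))r_n$ when $n-o(n)\le l\le n$. Hence $0\le\langle f\rangle\le[f]$.

By (3) and summation by parts, martingale differences contribute $O(\sqrt{\beta_n}\log n)=o(r_n)$ to these sums. In particular $\langle I\rangle\le C[q]/B$.

A buffer entry is a weighted average of targets $\gamma\max_aQ(X',a)$. By (3), the weight on targets older than $n^{(1+\omega)/2}$ rounds is smaller than every power of $1/n$. Working backward along the buffers, we obtain

$$[Q(H^l,a)]\le\gamma^{M+1-l}[q],\qquad \langle E\rangle\le\kappa[q],\qquad\kappa:=C(1/B+\gamma^M).\tag{4}$$

We can make $\kappa$ as small as we like through $B$ and $M$.

**Fact 2:** Let $x_n$ be bounded, with increments $O(\beta_n)$, and let $b\ge0$. Suppose that on every late short interval $[n',n)$ on which $x_l>\sqrt{\beta_l}$,

$$x_n-x_{n'}\le\sum\beta_l(u_l-x_l)+(b+o(1))\,r_n .$$

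Then $\limsup x_n/r_n\le[u]+3b$.

**Proof:** Define $f_l$ by $x_{l+1}=(1-\beta_l)x_l+\beta_lu_l+f_l$. Unroll this recursion from $n$ backward, for as long as $x_l>\sqrt{\beta_l}$ and $\sum\beta_l\le\log^2n$. This covers $o(n)$ rounds. The initial term is $O(\sqrt{\beta_n})=o(r_n)$, and the $u$ terms total at most $([u]+o(1))r_n$.

Cut the range, from the right, into maximal short intervals numbered $k=0,1,\dots$. On the $k$th, the weights multiplying $f_l$ increase with $l$ and are at most $e^{-k/2}$. Summation by parts bounds its contribution by $e^{-k/2}(b+o(1))r_n$. Finally, $\sum_k e^{-k/2}<3$. □

Apply Fact 2 to $\pm m$ and to $|z|$, noting that $z$ cannot change sign while $|z|>\sqrt\beta$. This gives

$$[m]\le\tfrac\lambda2[z]+3\big(\langle G\rangle+\langle-G\rangle+\langle E\rangle\big),\qquad [z]\le2\lambda[m]+3\big(\langle sF\rangle+\langle E\rangle\big).\tag{5}$$

Summing (1) over a short interval gives

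$$\langle\pm F\rangle\le3[z]+2[m]+\langle E\rangle.\tag{6}$$

Call a register *tame* if $[z]+[m]\le C\langle E\rangle$ for every gauge with $[q]<\infty$. Since $\lambda^2<1$, (5) shows that a register is tame whenever its $\langle sF\rangle$ and $\langle\pm G\rangle$ are at most $C\langle E\rangle$.

**Fact 3:** If all registers are tame and $\kappa$ is small enough, then $q_n=o(\beta_n^{0.45})$.

**Proof:** Use the gauge $r_n=n^{-p}\max(1,\max_{l\le n}l^pq_l)$, for which $[q]\le1$. Tameness and (4) give $[q]\le\max(\gamma,C\kappa)[q]$, so $[q]=0$. If $n^pq_n$ were unbounded, then $q_n=r_n$ would hold infinitely often. Hence $n^pr_n$ is bounded, and $q_n=o(n^{-p})$. □

## 5 WHAT CAN A CONVERGENT TABLE REMEMBER?

**Theorem 1:** For every $\delta\in(0,1)$ there is a POMDP satisfying Assumption 1 with the following properties.

(a) From every initial state and table, with probability one, every entry of the table converges to $1/(1-\gamma)$ and the learner's payoff per step converges to 1.

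(b) Every policy that depends only on time, observations and past actions has $\Lambda^\pi\le\delta$. This includes all memoryless policies, whether deterministic, stochastic or non-stationary.

(c) Every policy, even one that observes the state, has $\Lambda^\pi\le1+\delta$.

**Proof:** Take a small rational $\eta>0$ and an integer $b$ with $2^{-b}\le\eta$. Let $h\in\{\pm1\}^b$, $d=b+1$ and $\vartheta=1/4$. Let $\chi$ indicate that, for every $j\le b$, the majority of the records of register $j$ equals $h^j$. Let $\psi(s,h)$ be the mean of $\chi$, and choose an odd $K$ so large that $\psi\ge1-\eta/2$ when $s^j=h^j$ for all $j\le b$. The program and prize are

$$F^j=h^j-s^j\ \ (j\le b),\qquad F^d=\psi-1-\eta s^d,\qquad g=P\big(\chi-1-\eta\,\widehat{s^d}\,\big).$$

The first $b$ registers will track $h$. Register $d$ will hold the mean prize $G=PF^d$ at zero. Choose $P$ so large that the terms $\hat f^j$ total at most $\eta P$ in absolute value. We then choose $B$ and $M$, and finally $L$.

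*Tracking.* For $j\le b$ we have $s^jF^j\le0$, so register $j$ is tame. Fix such a $j$, omit the superscript, and let $D_n$ indicate that $s_n\ne h_n$. With $\theta_n=\sqrt L\,\beta_n$, define

$$W_n(x)=\begin{cases}-x,&x\le0,\\ x^2/\theta_n-x,&0\le x\le\theta_n,\\ x-\theta_n,&x\ge\theta_n.\end{cases}$$

This function is 1-Lipschitz in $x$ and in $\theta_n$, and its derivative is $(2/\theta_n)$-Lipschitz. Also $|W_n(x)-W_n(-x)|\le\theta_n$.

We have $hF=2D$, and $D=1$ implies $hz\le0$. So $W_n'(hz)\,hF=-2D$, and (1) gives

$$W_n(h_nz_{n+1})-W_n(h_nz_n)\le\beta_n\Big(-2D_n+|z_n|+2|m_n|+E_n+\tilde\xi_n+O(L^{-1/2})\Big),$$

where $\tilde\xi$ is a bounded martingale difference sequence. A change of $h$ adds at most $\theta_n$, once in $L$ rounds, which amounts to $\beta_n/\sqrt L$ per round. Summing over a short interval, we find that for large $L$

$$\big\langle D-\eta/(2b)\big\rangle\le3[z]+2[m]+\langle E\rangle\le C\langle E\rangle.$$

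*Convergence.* We have

$$s^dF^d\le1-\psi-\eta\le\sum_{j\le b}\big(D^j-\eta/(2b)\big),$$

so register $d$ is tame. By (6), $\langle\pm G\rangle=P\langle\pm F^d\rangle\le C\langle E\rangle$. Since $s^0F^0=\lambda G$, register 0 is tame as well. Fact 3 now gives $Q\to0$.

*Payoffs.* With the gauge $r_n=1$ we have $[q]=0$, and hence $\langle\pm G\rangle=\langle I\rangle=0$. Since $\beta_n$ is asymptotically constant on short intervals, the running averages of $G$ and $I$ tend to zero. The conditional mean payoff of a round is $\frac{K+1}2G+O(I_n)$. The martingale law of large numbers shows that the learner's payoff per step tends to zero.

Measure payoffs in units of $P(K+1)/2$. Under any policy, the expected payoff of a round is at most $\mathbb E\chi-1+\eta+\eta/\lambda'$. Under a policy as in (b), a redrawn word $h$ is independent of the records, so $\mathbb E\chi=2^{-b}\le\eta$. Now rescale so that one unit per round becomes 1 per step on average, and add 1 to every payoff. For small $\eta$ this gives (a), (b) and (c). □

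The payoffs carry information about $h$, and the learner stores it in the signs of differences that tend to zero. The next fact shows that averaging cannot describe this behavior. For a stationary memoryless policy $\pi$, let $u^\pi(Q)$ be the mean update direction when $Q$ is frozen and the chain is in its stationary distribution. The limit found by Singh *et al.* (1994, Theorem 2) solves $u^\pi(Q)=0$. An equilibrium of the associated differential inclusion solves a convex combination of such equations.

**Fact 4:** At the limit $Q^*$ in Theorem 1, the closed convex hull of the vectors $u^\pi(Q^*)$ does not contain zero.

**Proof:** At $Q^*$ the temporal difference is $R_t-1$. The coordinates of $u^\pi(Q^*)$ therefore sum to $\Lambda^\pi-1\le\delta-1<0$. □

## 6 WHAT CAN A CONVERGENT TABLE COMPUTE?

A set $A\subseteq\mathbb N$ is *limit computable* if some algorithm, on input $i$, prints an infinite sequence of guesses about whether $i\in A$, of which only finitely many are wrong. The halting set and its complement are examples. Let $\pi_t$ be the greedy policy of the table at time $t$.

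**Theorem 2:** Let $A$ be limit computable and $\delta\in(0,1)$. There is a computable sequence of POMDPs $\mathcal P_i$ that satisfy Assumption 1, differ only in their expected payoffs, and have all average payoffs in $[-1,1]$, with the following property. From every initial state and table, with probability one, the table converges to zero, and at a set of times $t$ of density one,

$$\Lambda^{\pi_t}\ge1-\delta\quad\text{if } i\in A,\qquad\qquad \Lambda^{\pi_t}\le-1+\delta\quad\text{if } i\notin A.$$

Taking $A$ to be the halting set shows that success is undecidable, already for one fixed transition structure. Taking its complement shows that no sound system of finite, checkable certificates covers all the successful cases.

When $\gamma$ and $\omega$ are rational, the hypothesis on $A$ is also necessary. From the zero table, $\Pr(\Lambda^{\pi_t}>0)$ is a finite weighted sum of volumes of polytopes with algebraic coefficients, so it is computable. Its running average tends to 1 or 0 according to whether $i\in A$.

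### 6.1 THE PROGRAM

A counter machine has finitely many control states and nonnegative integer counters. At each step it changes its control state, and changes each counter by $-1$, $0$ or $1$, according to the control state and which counters are zero. Such machines can carry out any algorithm (Minsky, 1967). Fix one that starts with $i$ in its first counter and zero in the others, runs forever, and keeps its latest guess about $i\in A$ as a *label* $\pm1$ of its control state. Let $\ell_i$ be the eventual label.

The hidden word is a single bit $h=\pm1$. Besides register 0, there are two clock registers, four identical *banks* of registers numbered modulo 4, and an output register.

**Clock.** Set $F^1=-s^2$ and $F^2=s^1$. This drives the signs through the quadrants $(+,+),(-,+),(-,-),(+,-)$, numbered 0 to 3. Write $Z_n=|z^1_n|+|z^2_n|$.

**Banks.** Each bank consists of *data* registers and *flag* registers. When the clock signs show quadrant $c$, bank $c$ is *active*. Let $\phi$ be the signs of its flags and $s^D$ the signs of its data. Set

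- $F=s$ on the flags of bank $c$, and $F=-s$ on its data;
- $F=\Psi_\phi(s^D,h)$ on bank $c+1$;
- $F=-2\Gamma s$ on banks $c+2$ and $c+3$.

Here $\Psi_\phi$ is the affine map defined below, and $\Gamma\ge1$ bounds its coordinates at all sign vectors.

**Output.** Set $F^{\rm out}=\phi^{\rm ans}-s^{\rm out}$, where $\phi^{\rm ans}$ is the sign of the active answer flag.

The data consist of a *timer* $\tau$, a *sample* $\sigma$, and one *cell* for each counter. A cell represents the count $u$ by $2^{-u}$. The flags consist of a binary code for the control state, an answer flag, an alarm flag, sign flags $\phi^\tau$ and $\phi^\sigma$, and a zero flag for each counter. Unused codes are read as the initial control state. The map $\Psi_\phi(x,v)$ takes data $x$ and a number $v$ to the following new values.

| Register | Alarm flag is $-1$ | Alarm flag is $+1$ |
|---|---|---|
| cells | halved, kept or doubled, as the machine prescribes | $2^{-i}$ for the first counter, 1 for the others |
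| control flags | code of the next state | code of the initial state |
| answer flag | $\phi^{\rm ans}$ | label of the current state |
| timer | $16\,\phi^\tau\tau+\phi^\sigma\sigma$ | 0 |
| sample | $v$ | $v$ |

In both cases, each zero flag receives its new cell value minus $3/4$. The sign flags receive the new $\tau$ and $\sigma$. The alarm flag receives the new $\tau$ minus $1/2$. The input enters only through $2^{-i}$, so all constants below are uniform in $i$.

The timer rectifies and amplifies the fluctuations of $h$. We will make these larger than the errors in the computation, so that the timer restarts the machine before the errors matter.

### 6.2 THE COMPUTATION

The following three facts are proved in Appendix A.

**Fact 5:** If $\kappa$ is small enough, all registers are tame. Hence $q_n=o(\beta_n^{0.45})$.

**Fact 6:** The rounds with $Z_n<\beta_n^{0.55}$ have density zero.

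Let $n$ be a late round with $Z_n\ge\beta_n^{0.55}$, and put

$$\beta=\beta_n,\qquad \rho=Z_n/\beta,\qquad \nu=\rho^{-1/2}\log n,\qquad J=\lceil(\log_2n)/20\rceil .$$

Then $\beta^{-0.45}\le\rho\le\beta^{-0.55}$ and $\beta^{0.275}\le\nu\le\beta^{0.22}$. A *phase* lasts until the clock first enters the next quadrant. The *session* starting at $n$ consists of the next $\lceil\beta^{-0.15}\rceil$ phases. Let $\operatorname{sat}$ clip each coordinate to $[-1,1]$.

**Fact 7:** In a late session, every phase after the first lasts $(1+o(1))\rho$ rounds. After the first $O(\beta^{-0.1})$ phases, each phase $k$ has data values $x_k$, flag values $f_k$, a sign pattern $\phi_k$, and numbers $v_k=O(\nu)$ and $\Delta_k\ge0$, such that:

(i) The active flags have signs $\phi_k$ in all but $O(\nu\rho)$ rounds of the phase. Each coordinate of $f_k$ larger than $\Delta_k$ in absolute value has the sign given by $\phi_k$.

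(ii) $\|(x_{k+1},f_{k+1})-\Psi_{\phi_k}(\operatorname{sat}x_k,v_k)\|_\infty\le\Delta_k$.

(iii) Over any $J$ consecutive such phases, $\sum\Delta_k=O(\nu)$ and $\sum|v_k|\ge c_0\sqrt L\,\nu$, where $c_0>0$ is an absolute constant.

**Proof of Theorem 2:** Convergence is Fact 5. Consider the phases of a late session to which Fact 7 applies. From the second of them on, any phase without an alarm has $\tau_k<1$ and

$$\tau_{k+1}=16\,|\operatorname{sat}\tau_k|+|v_{k-1}|+O(\Delta_{k-1}+\Delta_k).\tag{7}$$

This holds because a sign flag can be wrong only when the quantity it describes is $O(\Delta_{k-1}+\Delta_k)$.

*Alarms come soon enough.* Let $C_1\nu$ bound the total error in (7) over $J$ steps. By (iii), $C_1\ge1$ can be chosen independently of $L$. Now choose $L$ with $c_0\sqrt L\ge2C_1$.

After $J$ consecutive phases without an alarm, (7) and (iii) give $\tau\ge C_1\nu$. From then on, $\tau$ grows by a factor of at least 15 in each phase until an alarm occurs. Since $\omega>1/2$, the wait for an alarm is at most

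$$J+\log_{15}(1/\nu)+O(1)\le0.2\log_2(1/\beta).$$

*The simulation between alarms is correct.* After an alarm, the cells and flags represent the initial configuration to within $O(\nu)$. While the flags are read correctly, each step at most doubles the error in a cell and adds $O(\nu)$. Up to the next alarm the error is therefore $O(\beta^{-0.2}\nu)=o(1)$. The exact values of the zero, control and answer flags are at least $1/4$ in absolute value. By induction, all of them are read correctly.

*The simulation is long enough.* By (7), $|\tau|=O(16^k\nu)$ at $k$ phases after an alarm. So the number of steps between alarms tends to infinity with $n$. In a late session the second alarm therefore sets the answer flag to $\ell_i$, and it keeps this value for the rest of the session. All of this takes a vanishing fraction of the session.

*The output follows the answer.* In the rest of the session, $\ell_iF^{\rm out}=2\cdot\mathbf 1\{s^{\rm out}\ne\ell_i\}$ in all but a fraction $O(\nu)$ of the rounds. Sum (1) over these rounds and divide by $\beta$. The boundary terms are $O(\beta^{-0.55})$, whereas the session has length of order $\rho\beta^{-0.15}\ge\beta^{-0.6}$. All other terms except $F^{\rm out}$ average to $o(1)$, by (3) and Facts 1 and 5. So $s^{\rm out}=\ell_i$ in all but a vanishing fraction of the session.

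Now partition the late rounds, from left to right, into sessions and single rounds with $Z_n<\beta_n^{0.55}$. Sessions have length $o(n)$, so Fact 6 shows that $s_n^{\rm out}=\ell_i$ on a set of density one. The rounds with $I_n=1$ have density zero. Hence $\pi_t$ takes action $\ell_i$ at the output register at a set of times of density one.

*The prize.* In terms of the $K$ records of the output register, let

$$g=P\Big(\mathbf 1\{\text{all are }{+1}\}-\mathbf 1\{\text{all are }{-1}\}-c\,\widehat{s^{\rm out}}\Big),\qquad c=\Big(\frac{1+\lambda'}2\Big)^K-\Big(\frac{1-\lambda'}2\Big)^K .$$

Then $G=0$, which is the only property of the prize that Facts 5 to 7 use.

Given $\eta>0$, choose $K$ so that $c/\lambda'\le\eta$ for every $\vartheta\le1/4$. Then choose $\vartheta\le\eta/K$, and then $P$ so that the terms $\hat f^j$ total at most $\eta P$ in absolute value. These choices precede those of $B$, $M$ and $L$.

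In units of $P(K+1)/2$, every policy has an expected payoff per round of absolute value at most $1+2\eta$. A deterministic memoryless policy taking action $a$ at the output register earns within $4\eta$ of $a$. Rescaling, with $\eta$ small, completes the proof. □

## 7 DISCUSSION

Whether a learner estimates the state cannot be read from the way its table is indexed. Theorem 1 shows that the best memoryless policy is not an upper bound for convergent Q-learning. Fact 4 shows that the usual averaging equations can exclude the true limit. Theorem 2 shows that even exact knowledge of the limit may not suffice to predict which policy is learned.

The results have definite limits. The POMDPs are built for the given $\gamma$, $\epsilon$ and $\omega$, and we make no claim that they are typical. The learner receives its information about the hidden word through payoffs. Theorem 2 concerns the greedy policy at a set of times of density one; it does not concern all late times or the payoff collected during learning. Our proofs do not cover the step sizes $1/t$, step sizes based on visit counts, or continuous action selection.

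## 8 Conclusion

Singh *et al.* (1994) asked what can be learned without state estimation, and on which problems conventional methods succeed. For on-line $\epsilon$-greedy Q-learning with the step sizes studied here, convergence does not rule out state estimation. Nor do the problems on which it succeeds admit an effective characterization, even under their ergodicity assumption. A predictive theory of this learner must restrict the environment further, or else rule out the memory that lives in its ties.

## A Analysis of the clock and the banks

### A.1 Proof of Fact 5

Let $\mu=m^1+m^2$, and let

$$\zeta^j_n=|z^j_{n+1}|-s^j_nz^j_{n+1}\ge0$$

be the overshoot of coordinate $j$. It vanishes unless $s^j$ changes. Since $s^1F^1+s^2F^2=0$,

$$Z_{n+1}-Z_n=\beta_n\big(-Z_n-2\lambda\mu_n+s\cdot\xi_n+s\cdot e_n\big)+\zeta^1_n+\zeta^2_n,\tag{8}$$

where the dot products run over the two clock registers. We claim that on a late short interval with $Z>\sqrt\beta$,

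$$\sum(\zeta^1_l+\zeta^2_l)\le2\sum\beta_lE_l+O(\sqrt{\beta_n}\log^2n).\tag{9}$$

Take $\kappa\bar q\le1/100$. With the gauge $r_n=1$, (4) gives $\sum\beta_lE_l\le1/50$ on late short intervals. Fact 2, applied to (2) with $u=0$, gives $\limsup m^j\le3/100$ for $j=1,2$.

The two signs cannot change in the same round, because $Z>\sqrt\beta$. Group the sign changes into *bursts*, which are maximal runs of changes of the same coordinate. Between two bursts, one coordinate must travel a distance of order $\sqrt\beta$ in steps of size $O(\beta)$. So the interval contains $O(\beta^{-1/2})$ bursts.

Consider a burst of $z=z^2$ during which $s^1=+1$, so that $F^2=1$. The other cases are symmetric. While $0\le z\le1/3$, the drift $1-z-2\lambda m$ is at least $1/2$. The error and noise terms are too small to carry $z$ from $1/3$ down to 0, so $z\le1/3$ throughout the burst.

Sum the identity

$$z_{l+1}^+-z_l^+=\mathbf 1\{s_l=1\}(z_{l+1}-z_l)+\zeta_l/2$$

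over the burst. At both ends $z=O(\beta)$, so

$$\tfrac12\sum\zeta_l\le O(\beta)+\sum\beta_lE_l-\sum\beta_l\mathbf 1\{s_l=1\}\big(\tfrac12+\xi_l\big).$$

For small fixed $c>0$, the process $\exp\big(-c\sum\mathbf 1\{s_l=1\}(\frac12+\xi_l)\big)$ is a supermartingale. By the maximal inequality and the Borel–Cantelli lemma, all partial sums of $-\mathbf 1\{s_l=1\}(\frac12+\xi_l)$ from a late starting round $n$ are at most $\log^2n$. By summation by parts, the last term above is at most $O(\beta\log^2n)$. Adding over the bursts proves (9).

Fact 2, applied to $Z$ and $\pm\mu$, now gives

$$[Z]\le2\lambda[\mu]+C\langle E\rangle,\qquad[\mu]\le\tfrac\lambda2[Z]+C\langle E\rangle.$$

So $[Z]\le C\langle E\rangle$, and by (5) both clock registers are tame.

A bank register has $F=-2\Gamma s$ in two adjacent quadrants, and $|F|\le\Gamma$ in the other two. The first two quadrants are those in which one particular $u\in\{\pm F^1,\pm F^2\}$ equals 1. Thus

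$$sF\le-\Gamma/2-3\Gamma u/2,$$

and (6) for the clock shows that the register is tame. The output register has $sF\le0$, and register 0 has $F^0=G=0$. These are tame too, so Fact 3 applies. □

### A.2 Proof of Fact 6

Consider the rounds $N\le n<2N$, and put $\beta=\beta_N$ and $\theta=2\beta^{0.55}$. Let $V(x)=x^2/(2\theta)$ for $|x|\le\theta$, and $V(x)=|x|-\theta/2$ otherwise. Let $Y_n=s_n\cdot\xi_n$. Because of the noise $U$, the conditional variance of $Y_n$ in late rounds is bounded below by a positive constant. Let $\chi_n$ indicate that $Z_n<\beta_n^{0.55}$.

We have $Z_{n+1}\ge|s_n\cdot z_{n+1}|$. Since $V$ is even, convex and 1-Lipschitz,

$$V(Z_{n+1})\ge V(Z_n)+\beta_nV'(Z_n)Y_n+\chi_n\frac{\beta_n^2Y_n^2}{2\theta}-\beta_n\,O(q_n+I_n+\beta_n).$$

Sum this inequality and divide by $\beta$. Azuma's inequality, the Borel–Cantelli lemma, and Facts 1 and 5 give

$$\beta^{0.45}\sum\chi_nY_n^2=O\Big(\beta^{-0.55}+\sqrt N\log N+\sum(q_n+\beta_n)\Big)=o(N\beta^{0.45}).$$

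Thus $\sum\chi_nY_n^2=o(N)$. By (3) we may replace $Y_n^2$ by its conditional mean. Hence $\sum\chi_n=o(N)$. □

### A.3 Two noise estimates

Call $\xi^j_l$, $s^j_l\xi^j_l$ and $I_{l+1}-\mathbb E[I_{l+1}\mid\mathcal F_l]$ the *noise sequences*. The *oscillation* of an interval is the largest absolute sum of a noise sequence over any subinterval. By Hoeffding's inequality, (3) also holds for the sequence $h_l$.

Take any starting round in $[n,2n]$ and any integer $\ell\in[n^{0.2},n]$, and cut the subsequent rounds into segments of length $\ell$. We claim that for late $n$, simultaneously for all such choices:

(N1) the oscillations of the first $2J$ segments total $O(\sqrt\ell\log n)$;

(N2) the values $|\sum h_l|$ over the first $J$ segments total at least $c_1\sqrt{L\ell}\log n$, for an absolute constant $c_1>0$.

For (N1), Azuma's maximal inequality shows that $\exp(\text{oscillation}/\sqrt\ell)$ has conditional mean $O(1)$ on each segment. Markov's inequality then makes the failure probability at most $n^{-4}$, for a large enough implied constant.

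For (N2), each segment contains at least $\ell/(2L)$ complete, freshly drawn blocks of $h$. A sum of $u$ fair signs takes any given value with probability at most $u^{-1/2}$. So for large $n$, the conditional probability that a segment has $|\sum h_l|\le c\sqrt{L\ell}$ is at most $2c$. This happens on half or more of the $J$ segments with probability at most $2^J(2c)^{J/2}$, which is below $n^{-4}$ for a small absolute $c$.

A union bound over the $O(n^2)$ choices and the Borel–Cantelli lemma prove both claims.

### A.4 Proof of Fact 7

Put $y=z/\beta$. Over the next $O(\beta^{-0.7})$ rounds we have $|y|\le\beta^{-0.55}$ and $\beta_l/\beta=1+O(\beta^{0.3})$. By Facts 1 and 5,

$$y_{l+1}-y_l=F+\xi_l+O(I_l+\beta^{0.3}).$$

Let $N_k$ be $\sqrt\rho$ plus the oscillation of the $2\lceil\rho\rceil$ rounds that begin with phase $k$. By (3), $N_k=O(\nu\rho)$. Note that $\rho\beta^{0.3}\le\sqrt\rho$. So on any subinterval of these rounds, every register satisfies

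$$\text{change in } y=\sum F+O(N_k),\qquad \text{change in }|y|\ge\sum sF-O(N_k).\tag{10}$$

A sign change requires $|y|=O(1)$. Two kinds of motion follow from (10).

*Draining.* If $F=-cs$ for $\ell$ rounds, with $c>0$, then $y$ moves toward zero by $c\ell$, stopping at zero, up to an error $O(N_k)$. Before the first sign change this is the first relation in (10). After it, apply that relation from the most recent sign change.

*Latching.* If $F=s$, the second relation shows that $|y|$ is at least its initial value plus the elapsed time, less $O(N_k)$. So the sign is constant after $O(N_k)$ rounds, even if $y$ starts at zero. It does not change at all unless $|y|$ was initially $O(N_k)$.

*The clock.* By symmetry, suppose that phase $k$ starts in quadrant 0 at $(y^1,y^2)=(a,b)$, and put $\rho_k=a+b$. While $s^1=1$, the coordinate $y^2$ rises at unit speed, up to $O(N_k)$. So $s^2=1$ after the first $O(N_k)$ rounds, and $y^1$ then falls at unit speed. The phase ends after $a+O(N_k)$ rounds, with $y^1=O(1)$ and

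$$\rho_{k+1}=\rho_k+O(N_k).$$

Since $\nu\beta^{-0.15}\to0$, induction gives $\rho_k=(1+o(1))\rho$ throughout the session. Every phase after the first starts within $O(1)$ of an axis. It therefore lasts $\rho_k+O(N_k)$ rounds, and shows the correct quadrant in all but the first $O(N_k)$ of them.

*The banks.* In each cycle of four phases, a bank register gains at most $(2\Gamma+o(1))\rho$ in absolute value, and is then drained by $(4\Gamma-o(1))\rho$ or to near zero. Its initial content is at most $\beta^{-0.55}\le\rho\beta^{-0.1}$. So after $O(\beta^{-0.1})$ phases, the bank about to be loaded in phase $k$ always starts within $O(N_{k-1})$ of zero.

Let $x_k$ and $f_k$ be the data and flag values of $y$ in the active bank at the start of phase $k$, divided by $\rho_k$. Let $v_k$ be the sum of $h$ over the phase, divided by $\rho_k$. By (3), $v_k=O(\nu)$. Latching defines $\phi_k$ and gives (i). Draining and (10) give

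$$\sum_{\text{phase }k}s^D=\rho_k\operatorname{sat}x_k+O(N_k).$$

Since $\Psi_{\phi_k}$ is affine, the next bank ends the phase at

$$\rho_k\Psi_{\phi_k}(\operatorname{sat}x_k,v_k)+O(N_{k-1}+N_k).$$

This proves (ii), with $\Delta_k$ a large enough constant multiple of $(N_{k-1}+N_k)/\rho$.

*The sums.* Use segments of length $\lceil\rho\rceil$. The windows defining $J+1$ consecutive $N_k$ lie within $2J$ segments. Each window meets $O(1)$ segments, and each segment meets $O(1)$ windows. So (N1) gives $\sum\Delta_k=O(\nu)$.

Next, start segments of length $\lceil\rho_k\rceil$ at the beginning of phase $k$. Their first $J$ endpoints differ from those of the phases by $O(J^2\nu\rho)\le\rho^{0.6}$. By (3), this changes each sum of $h$ by $o(\sqrt\rho)$. So (N2) gives $\sum|v_k|\ge\frac12c_1\sqrt L\,\nu$. This proves (iii). □

## References

Andrade, G. P., Frongillo, R., & Piliouras, G. (2023). No-regret learning in games is Turing complete. In *ACM Conference on Economics and Computation*.

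Asarin, E., Maler, O., & Pnueli, A. (1995). Reachability analysis of dynamical systems having piecewise-constant derivatives. *Theoretical Computer Science*, *138*, 35–65.

Cummings, R., Doty, D., & Soloveichik, D. (2016). Probability 1 computation with chemical reaction networks. *Natural Computing*, *15*, 245–261.

Gamarnik, D. (2002). On deciding stability of constrained homogeneous random walks and queueing systems. *Mathematics of Operations Research*, *27*, 272–293.

Gopalan, A. & Thoppe, G. (2022). Does DQN learn? arXiv:2205.13617.

Hirota, D. (2026). When basin probabilities become noncomputable in replicator dynamics. arXiv:2612.02944.

Kara, A. D. & Yüksel, S. (2023). Q-learning for stochastic control under general information structures and non-Markovian environments. arXiv:2311.00123.

Majeed, S. J. & Hutter, M. (2018). On Q-learning convergence for non-Markov decision processes. In *International Joint Conference on Artificial Intelligence*.

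Minsky, M. (1967). *Computation: Finite and Infinite Machines*. Prentice-Hall.

Perkins, T. J. & Pendrith, M. D. (2002). On the existence of fixed points for Q-learning and Sarsa in partially observable domains. In *International Conference on Machine Learning*.

Satpathy, A. (2026). Coarse learning in Markov decision problems. arXiv:2612.17088.

Siegelmann, H. T. & Sontag, E. D. (1995). On the computational power of neural nets. *Journal of Computer and System Sciences*, *50*, 132–150.

Singh, S. P., Jaakkola, T., & Jordan, M. I. (1994). Learning without state-estimation in partially observable Markovian decision processes. In *International Conference on Machine Learning*.

Sutton, R. S., Koop, A., & Silver, D. (2007). On the role of tracking in stationary environments. In *International Conference on Machine Learning*.

Zhang, X., Bharti, S. K., Ma, Y., Singla, A., & Zhu, X. (2021). The sample complexity of teaching by reinforcement on Q-learning. In *AAAI Conference on Artificial Intelligence*.
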